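# On the approximation ratio of the truncated conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex quadratic over a ball, and measure a step by the fraction of the way it goes from the maximum value on the ball to the minimum value. For positive definite quadratics, Yuan proved that this fraction is at least 3/4 for the truncated conjugate gradient method. We determine the best constant, which is given by a one-parameter family of problems in two variables and lies between 0.880 and 0.881. For positive semi-definite quadratics, we show that the worst-case fraction for the best feasible point of the $k$-th Krylov subspace is exactly $\cos^2(\pi/(4k+4))$. Its worst-case absolute error is exactly $\frac12L\Delta^2\tan^2(\pi/(4k+2))$, where $\Delta$ is the radius and $L$ bounds the Hessian. When $L$ is known and the dimension is at least $2k+1$, this is also the minimax error of deterministic methods that use $k-1$ matrix-vector products.

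**Key words.** trust region – conjugate gradient – approximation ratio – lower bound

## 1. Introduction

A trust region algorithm obtains its trial steps from the subproblem

$$\min_{d\in\mathbb R^n}\ \phi(d)=g^Td+\tfrac12d^TBd\quad\text{subject to}\quad\|d\|\le\Delta, \tag{1}$$

where $g\ne0$, $\Delta>0$, $B$ is symmetric and the norm is Euclidean. Its solutions were characterized by Gay [2] and by Moré and Sorensen [5].

**Lemma 1.** *A feasible point $d^*$ solves (1) if and only if, for some $\lambda^*\ge0$,*

$$(B+\lambda^*I)d^*=-g,\qquad B+\lambda^*I\succeq0,\qquad\lambda^*(\Delta-\|d^*\|)=0 .$$

Let $\bar q=\max_{\|d\|\le\Delta}\phi(d)$. We define the *loss* of a feasible point $x$ by

$$\ell(x)=\frac{\phi(x)-\phi(d^*)}{\bar q-\phi(d^*)} . \tag{2}$$

The number $1-\ell(x)$ is the approximation ratio used in the complexity theory of quadratic programming (see Ye [12]). Yuan [13] showed that it is at least 3/4 for the truncated conjugate gradient (CG) method when $B$ is positive definite. Our purpose is to find how far this bound can be raised, both for that method and for methods with a given number of matrix-vector products. Arithmetic is exact throughout.

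## 2. The truncated CG method

Let $S_0=\{0\}$ and $S_k=\mathrm{Span}\{g,Bg,\dots,B^{k-1}g\}$. For $B\succ0$, the CG method starts from $x_1=0$, and its iterate $x_{k+1}$ after $k$ steps minimizes $\phi$ over $S_k$. The steps are mutually $B$-conjugate. The polygonal path through the iterates ends at $-B^{-1}g$. Along it $\phi$ decreases and the norm strictly increases [9].

The truncated CG method of Toint [10] and Steihaug [9] returns the first point $x^*$ of this path that has norm $\Delta$. If there is none, it returns the end of the path.

The Lanczos method of Gould, Lucidi, Roma and Toint [4] uses $k$ products with $B$ to compute a minimizer $d^{(k)}$ of $\phi$ over the feasible points of $S_k$. If $\|x_{k+1}\|\le\Delta$, then

$$d^{(k)}=x_{k+1}\quad\text{and}\quad\phi(x^*)\le\phi(x_{k+1}). \tag{3}$$

Yuan [13] proved that $\phi(x^*)\le\frac12\phi(d^*)$ when $B\succ0$. He combined this with $\ell(0)\le\frac12$ to obtain $\ell(x^*)\le\frac14$; these are his inequalities (18), (20) and (21). The first two are sharp, but their extremal problems differ. Theorem 5 shows that the supremum of $\ell(x^*)$ is a number $\rho^*\in(0.119,\,0.12]$.

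The proof needs a bound on the loss after two steps. We find the exact bound for every number of steps (Theorems 1 and 3), and we do the same for the absolute error (Theorems 2 and 3). Theorem 4 extends the lower bounds to all deterministic methods.

The order of these bounds is known. Carmon and Duchi [1] proved that $\phi(d^{(k)})-\phi(d^*)=O(\|B\|\Delta^2/k^2)$ for convex problems, with lower bounds that match up to numerical factors; see also Paquette and Vavasis [8]. Our contribution is the exact values.

If the unconstrained minimizer is assumed to lie in the ball, the exact worst-case error is the classical $\|B\|\Delta^2/(2(2k+1)^2)$ (see Nemirovsky [6]). Our results show that dropping this assumption multiplies the error by a factor that tends to $\pi^2/4$. As in these works, we use Chebyshev polynomials. Here they are placed on an interval that extends below zero, so that zero is an interior extremum of the weighted polynomial.

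Wei, Zhu and Xia [11] recently found the sharp fraction $0.839\ldots$ of the optimal reduction for projected gradient iterates with step size $1/L$, at the radius that the iterate reaches. Their extremal problem, like ours in Section 5, is a rank-one quadratic in two variables. Their theorem does not cover the longer steps of CG.

## 3. Upper bounds on Krylov subspaces

In this section $B\succeq0$. For $\lambda>0$ and $\sigma>\|B\|$, define

$$D(\lambda)=-\tfrac12g^T(B+\lambda I)^{-1}g-\tfrac12\lambda\Delta^2,\qquad U(\sigma)=\tfrac12g^T(\sigma I-B)^{-1}g+\tfrac12\sigma\Delta^2 .$$

We also write $\phi_\mu(d)=\phi(d)+\frac12\mu(\|d\|^2-\Delta^2)$. The next lemma is the usual duality for (1).

**Lemma 2.** *We have $D(\lambda)\le\phi(d^*)$, with equality if $\|(B+\lambda I)^{-1}g\|=\Delta$. We have $U(\sigma)\ge\bar q$, with equality if $\|(\sigma I-B)^{-1}g\|=\Delta$. In all cases $\inf_\sigma U(\sigma)=\bar q$.*

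*Proof.* Over $\mathbb R^n$, the minimum of $\phi_\lambda$ is $D(\lambda)$ and the maximum of $\phi_{-\sigma}$ is $U(\sigma)$. On the ball $\phi_\lambda\le\phi\le\phi_{-\sigma}$, with equality on the sphere. This gives the first two statements.

Lemma 1, applied to $-\phi$, gives a maximizer $y$ and a number $\sigma_0\ge\|B\|$ with

$$(\sigma_0I-B)y=g,\qquad \bar q=\tfrac12y^T(\sigma_0I-B)y+\tfrac12\sigma_0\Delta^2 .$$

For $\sigma>\sigma_0$ we have $(\sigma_0I-B)^2(\sigma I-B)^{-1}\preceq\sigma_0I-B$. Hence $U(\sigma)\le\bar q+\frac12(\sigma-\sigma_0)\Delta^2$, and the last statement follows. □

We need two more facts. First, let $R$ be a polynomial of degree at most $k$ with $R(0)=1$, and define the polynomials

$$P(t)=\frac{1-R(t)}t,\qquad h(t)=\frac{1-R(t)^2}t=2P(t)-tP(t)^2 .$$

Then $x=-P(B+\mu I)g$ lies in $S_k$, and

$$\phi_\mu(x)=-\tfrac12g^Th(B+\mu I)g-\tfrac12\mu\Delta^2 . \tag{4}$$

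Second, Lemma 1 applied within $S_k$ gives a multiplier $\mu\ge0$ such that

$$\phi(d^{(k)})=\min_{d\in S_k}\phi_\mu(d). \tag{5}$$

**Theorem 1.** *If $B\succeq0$, then for every $k\ge0$*

$$\ell(d^{(k)})\le\sin^2\frac{\pi}{4k+4}. \tag{6}$$

*Proof.* Put $\alpha=\pi/(4k+4)$. We first show that

$$\inf_{d\in S_k}\phi(d)\le\cos^2\alpha\ \phi(d^*)+\sin^2\alpha\ \bar q . \tag{7}$$

Fix $\sigma>\|B\|$ and let $\lambda=\sigma\tan^2\alpha$. For $-\lambda<t<\sigma$, write $t+\lambda=(\sigma+\lambda)\sin^2\theta$ with $0<\theta<\pi/2$. Then $t=0$ corresponds to $\theta=\alpha$. Since $\cos2\theta$ is affine in $t$,

$$R(t)=\sin2\alpha\,\frac{\sin(2(k+1)\theta)}{\sin2\theta}$$

is a polynomial of degree $k$. It satisfies $R(0)=1$ and

$$R(t)^2\le\frac{\sin^22\alpha}{\sin^22\theta}=\frac{\lambda\sigma}{(t+\lambda)(\sigma-t)} .$$

Therefore, for $0<t<\sigma$, and by continuity for $t=0$,

$$h(t)\ge\frac{\sigma-\lambda-t}{(t+\lambda)(\sigma-t)}=\frac{\cos^2\alpha}{t+\lambda}-\frac{\sin^2\alpha}{\sigma-t}.$$

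We insert this in (4) with $\mu=0$. Because $\lambda\cos^2\alpha=\sigma\sin^2\alpha$, the result can be written as

$$\phi(x)\le\cos^2\alpha\ D(\lambda)+\sin^2\alpha\ U(\sigma).$$

By Lemma 2, taking the infimum over $\sigma$ proves (7).

Inequality (7) is unaffected when a constant is added to the objective. It therefore applies to the function $\phi_\mu$ in (5), which has the same Krylov subspaces. Since $\phi_\mu\le\phi$ on the ball, its minimum and maximum there are at most $\phi(d^*)$ and $\bar q$. Thus $\phi(d^{(k)})$ is at most the right side of (7), which is (6). □

The case $k=0$ is Yuan's inequality $\ell(0)\le\frac12$. A different polynomial bounds the absolute error.

**Theorem 2.** *Let $k\ge1$ and $aI\preceq B\preceq(a+L)I$, where $a\ge0$ and $L>0$. Then*

$$\phi(d^{(k)})-\phi(d^*)\le\tfrac12L\Delta^2\tan^2\frac{\pi}{4k+2}. \tag{8}$$

*If $a$ and $L$ are known, a feasible point with the same error bound can be found with $k-1$ products with $B$.*

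*Proof.* Put $\beta=\pi/(4k+2)$ and $\lambda=L\tan^2\beta$. For $-\lambda<t\le L$, write $t+\lambda=(L+\lambda)\sin^2\theta$ with $0<\theta\le\pi/2$. Then $t=0$ corresponds to $\theta=\beta$, and

$$Q(t)=\sin\beta\,\frac{\sin((2k+1)\theta)}{\sin\theta}$$

is a polynomial of degree $k$ with $Q(0)=1$. Moreover,

$$(t+\lambda)Q(t)^2=\lambda\sin^2((2k+1)\theta)\le\lambda .$$

Equality holds at the interior point $t=0$, so $Q'(0)=-1/(2\lambda)$. The zeros $t_1,\dots,t_k$ of $Q$ correspond to $\theta=2\beta,4\beta,\dots,2k\beta$ and are positive. Hence, for $\nu\ge0$,

$$Q(-\nu)^2=\prod_{j=1}^k\Big(1+\frac\nu{t_j}\Big)^2\ge1+2\nu\sum_{j=1}^k\frac1{t_j}=1+\frac\nu\lambda .$$

Given $\mu\ge0$, let $\nu=a+\mu$ and $R(t)=Q(t-\nu)/Q(-\nu)$. The spectrum of $B+\mu I$ lies in $[\nu,\nu+L]$. On this interval

$$(t+\lambda)R(t)^2\le\lambda\Big(1+\frac{\nu}{t-\nu+\lambda}\Big)\Big(1+\frac\nu\lambda\Big)^{-1}\le\lambda ,$$

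so $h(t)\ge1/(t+\lambda)$ there. By Lemma 2, the point $x=x(\mu)$ in (4) satisfies

$$\phi_\mu(x(\mu))\le D(\mu+\lambda)+\tfrac12\lambda\Delta^2\le\phi(d^*)+\tfrac12\lambda\Delta^2 . \tag{9}$$

Choosing $\mu$ as in (5) gives (8).

For the last statement, $x(\mu)$ is a known combination of $g,Bg,\dots,B^{k-1}g$ and is continuous in $\mu$. Since $|R|\le1$ on $[\nu,\nu+L]$, we have $\|x(\mu)\|\le2\|g\|/\mu$ for $\mu>0$. Take $\mu=0$ if $x(0)$ is feasible, and otherwise take $\mu$ with $\|x(\mu)\|=\Delta$. In both cases $\phi(x(\mu))=\phi_\mu(x(\mu))$, so (9) gives the bound. □

## 4. Problems that attain the bounds

Fix $k\ge1$ and let $N=k+1$. Let $A$ be the symmetric tridiagonal matrix of order $N$ with zero diagonal and with the $k$ off-diagonal entries $1,\dots,1,\sqrt2$. We write $[a_i]$ for the vector $(a_1,\dots,a_k,a_N/\sqrt2)^T$. Then

$$A[a_i]=[a_{i-1}+a_{i+1}],\qquad\text{where }a_0=0,\quad a_{N+1}=a_{N-1}. \tag{10}$$

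In particular, $z=[1]$ and $y=[(-1)^i]$ satisfy

$$(2I-A)z=e_1,\qquad(2I+A)y=-e_1,\qquad\|z\|^2=\|y\|^2=k+\tfrac12 . \tag{11}$$

By the Perron–Frobenius theorem, a symmetric matrix with nonpositive off-diagonal entries and a positive null vector is positive semi-definite.

**Theorem 3.** *For every $k\ge1$, each of (6) and (8) (with $a=0$) holds with equality on a problem with $n=k+1$ and $B\succeq0$. In both problems the minimizer of $\phi$ over all of $S_k$ lies strictly inside the ball. Consequently neither constant can be lowered for the CG iterates of positive definite problems, even when $\|x_{k+1}\|<\Delta$.*

*Proof.* In both examples $\Delta^2=k+\frac12$ and $S_k=\mathrm{Span}\{e_1,\dots,e_k\}$.

For (6), let $\alpha=\pi/(4N)$ and

$$B=2\cos2\alpha\ I-A,\qquad g=-e_1 . \tag{12}$$

By (10), the positive vector $u=[\sin2i\alpha]$ satisfies $Bu=0$. Hence $B\succeq0$ and $\|A\|=2\cos2\alpha<2$.

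Let $\lambda=4\sin^2\alpha$ and $\sigma=4\cos^2\alpha$, so that $B+\lambda I=2I-A$ and $\sigma I-B=2I+A$. Lemma 2 and (11) give

$$\phi(d^*)=\phi(z)=-\tfrac12-\tfrac12\lambda\Delta^2,\qquad\bar q=\tfrac12+\tfrac12\sigma\Delta^2,\qquad\bar q-\phi(d^*)=2N .$$

The vector $x=[\cos2i\alpha]$ has last entry zero, and by (10) the first $k$ entries of $Bx+g$ vanish. Thus $x$ minimizes $\phi$ over $S_k$, and $\phi(x)=-\frac12\cos2\alpha$. Pairing the indices $i$ and $N-i$ gives $\|x\|^2=k/2<\Delta^2$. Finally,

$$\phi(x)-\phi(z)=\sin^2\alpha\,(1+2\Delta^2)=2N\sin^2\alpha , \tag{13}$$

so $\ell(x)=\sin^2\alpha$.

For (8), let $\beta=\pi/(4k+2)$ and

$$B=2\cos2\beta\ I-A+e_1e_1^T,\qquad g=-2e_1 . \tag{14}$$

The positive vector $[\sin((2i-1)\beta)]$ is a null vector, so $B\succeq0$. By (11), $By=4\cos^2\beta\ y$. Changing the sign of the odd coordinates makes $B$ entrywise nonnegative and $y$ positive. Hence $L=\|B\|=4\cos^2\beta$.

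With $\lambda=4\sin^2\beta$ we have $(B+\lambda I)z=-g$, so $\phi(d^*)=-1-\frac12\lambda\Delta^2$. The vector $x=[\cos((2i-1)\beta)/\cos\beta]$ has last entry zero, and the first $k$ entries of $Bx+g$ vanish. It minimizes $\phi$ over $S_k$, with $\phi(x)=-1$ and $\|x\|^2\le k<\Delta^2$. Its error is $\frac12\lambda\Delta^2=\frac12L\Delta^2\tan^2\beta$.

In both examples the null space of $B$ is spanned by the positive vector, so $B$ is positive definite on $S_k$. The last statement follows by continuity, on replacing $B$ by $B+\delta I$ and letting $\delta\downarrow0$. □

The truncated method may continue beyond $x_{k+1}$. In the worst case this reduces the loss only by a bounded factor.

**Corollary 1.** *Let $k\ge1$, and let $\rho_k$ be the supremum of $\ell(x^*)$ over positive definite problems, of any dimension, for which $\|x_{k+1}\|\le\Delta$. Then*

$$\frac35\sin^2\frac{\pi}{4k+4}\le\rho_k\le\sin^2\frac\pi{4k+4}.$$

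*Proof.* The upper bound follows from (3) and Theorem 1.

For the lower bound, take (12) with $\Delta^2=\|x\|^2=k/2$, and keep the notation of that example. We have $\|u\|^2=N/2$. Multiplying $(B+\lambda I)z=e_1$ by $u^T$ gives $u^Tz=\frac12\cot\alpha$. Since $\alpha\cot\alpha$ is decreasing and $\cot(\pi/8)>2.4$, we have $1.2N\le\cot\alpha\le4N/\pi$.

The point $d=z-\frac6{11}u$ is therefore feasible:

$$\|d\|^2=N-\tfrac12-\tfrac6{11}\cot\alpha+\tfrac{18}{121}N\le\tfrac12(N-1).$$

By (13) and $Bu=0$,

$$\phi(x)-\phi(d)=\sin^2\alpha\,\big(2N-\tfrac{12}{11}\cot\alpha\big)\ge\tfrac35N\sin^2\alpha .$$

At this radius, $\bar q-\phi(d^*)\le U(\sigma)-D(\lambda)=1+2\Delta^2=N$. Hence $\ell(x)\ge\frac35\sin^2\alpha$.

Now replace $B$ by $B+\delta I$, and take the norm of the resulting iterate $x_{k+1}$ as the radius. Then $x^*=x_{k+1}$, and its loss tends to $\ell(x)$ as $\delta\downarrow0$. □

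Next we consider arbitrary deterministic methods that are given $g$ and $\Delta$, access $B$ only through products $Bv$, and return a feasible point. We use the resisting oracle argument of Nemirovsky and Yudin [7].

**Theorem 4.** *(a) Let $k\ge1$ and $n\ge2k+1$, and fix $L,\Delta>0$. Consider the problems with $0\preceq B\preceq LI$ and arbitrary $g$. The least worst-case error $\phi(x)-\phi(d^*)$ of a deterministic method with $k-1$ products is exactly $\frac12L\Delta^2\tan^2(\pi/(4k+2))$.*

*(b) Let $0<\varepsilon<\frac12$ and $K=\lceil\pi/(4\arcsin\sqrt\varepsilon)\rceil-1$. Then $K$ products suffice to obtain $\ell(x)\le\varepsilon$ on every problem with $B\succeq0$. If $n\ge2K-1$, no deterministic method guarantees this with fewer than $K-1$ products.*

*Proof.* The upper bounds are Theorems 2 and 1.

For the lower bounds, let $T$ and $-\gamma e_1$ be the matrix and gradient of either example in Theorem 3, scaled as required. We construct $W=(w_1,\dots,w_{k+1})$ with orthonormal columns, and set $B=WTW^T$ and $g=-\gamma w_1$. The unit vector $w_1$ is arbitrary.

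Let $v_1,\dots,v_{k-1}$ be the queries of the method, and let $v_k$ be its output. Once $v_j$ is announced, choose $w_{j+1}$ orthogonal to $w_1,\dots,w_j$ and $v_1,\dots,v_j$. This is possible because $n>2k$.

With this rule, only the first $j$ entries of $W^Tv_j$ can be nonzero. Since $T$ is tridiagonal, $Bv_j$ depends only on $w_1,\dots,w_{j+1}$. Every query can therefore be answered consistently with the final matrix.

The minimum and maximum of $\phi$ on the ball are those of the example. Also, $\phi(v_k)$ is the value of the example at $W^Tv_k\in\mathrm{Span}\{e_1,\dots,e_k\}$. Thus $v_k$ is no better than $d^{(k)}$ is in the example.

Example (14) now gives (a). In (b) the lower bound is empty if $K=1$. Otherwise, example (12) with $k=K-1$ shows that $K-2$ products can leave a loss of at least $\sin^2(\pi/(4K))>\varepsilon$. □

## 5. The best constant for the truncated CG method

For $0<p<1$, let $s=\sqrt p$ and $c=\sqrt{1-p}$, and define

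$$\psi_p(\xi)=-p(c\xi_1+s\xi_2)+\tfrac12\xi_2^2,\qquad\xi\in\mathbb R^2 .$$

Let $-m_p(\Delta)$ and $M_p(\Delta)$ be the minimum and maximum of $\psi_p$ on the disc of radius $\Delta$. One CG step for $\psi_p$ reaches the unit vector $(c,s)$, where the value is $-p/2$. We set

$$r(p)=\frac{m_p(1)-p/2}{m_p(1)+M_p(1)},\qquad\rho^*=\sup_{0<p<1}r(p). \tag{15}$$

For $\psi_p$, the functions of Lemma 2 are given by

$$-2D(\lambda)=\frac{p^2c^2}\lambda+\frac{p^3}{1+\lambda}+\lambda\Delta^2,\qquad2U(\sigma)=\frac{p^2c^2}\sigma+\frac{p^3}{\sigma-1}+\sigma\Delta^2 . \tag{16}$$

Numerical evaluation suggests $\rho^*\approx0.11946$, near $p=3/8$. We use only the following enclosure.

**Lemma 3.** $0.119<\rho^*\le0.12$.

*Proof.* Write $m=m_p(1)$ and $M=M_p(1)$. For $p=0.36$, the feasible point $(0.9859,\,0.167)$ gives $m>0.306$, and $M\le U(1.22)<0.751$. Hence $r(0.36)>0.126/1.057>0.119$.

The inequality $r(p)\le0.12$ is equivalent to $44m-25p\le6M$. Taking $\lambda=4p/5$ in (16) gives

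$$44m-25p\le F(p)=20.1p-27.5p^2+\frac{110p^3}{5+4p}.$$

Since $F''(p)=-6875/(5+4p)^3<0$, the function $F$ lies below its tangent at $3/8$. From $F(3/8)=4.5627\ldots$ and $F'(3/8)=6.0652\ldots$ we obtain

$$F(p)\le3(0.763+2.022p).$$

The unit vector $-(0.28,\,0.96)$ gives $2M\ge0.9216+p(0.56c+1.92s)$. It therefore suffices to prove

$$0.56c+1.92s+0.1586/s^2\ge2.022 . \tag{17}$$

The function $0.56\sqrt{1-s^2}+1.92s$ is concave. By its chords, it is at least $0.56+1.73s$ on $[0,0.6]$, at least $0.784+1.36s$ on $[0.6,0.8]$, and at least $1.872$ on $[0.8,1]$.

On the first two intervals we use $as+b/s^2\ge3(a^2b/4)^{1/3}$, and on the third we use $s\le1$. The left side of (17) is then at least $2.03$, $2.029$ and $2.03$, respectively. □

The next two lemmas correspond to the first two segments of the CG path. Define

$$V_p(\Delta)=-(1-\rho^*)m_p(\Delta)+\rho^*M_p(\Delta).$$

**Lemma 4.** *If $0<\Delta\le1$, then $\psi_p(\Delta c,\Delta s)\le V_p(\Delta)$.*

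*Proof.* Let $\|\xi\|\le1$. Since $c\xi_1+s\xi_2\le1$,

$$\begin{aligned}\psi_p(\Delta c,\Delta s)-\psi_p(\Delta\xi)&=\Delta p(c\xi_1+s\xi_2-1)+\tfrac12\Delta^2(p-\xi_2^2)\\&\le\Delta^2\big(\psi_p(c,s)-\psi_p(\xi)\big).\end{aligned}$$

Maximizing over $\xi$ and using (15), we get

$$\psi_p(\Delta c,\Delta s)+m_p(\Delta)\le\rho^*\Delta^2\big(m_p(1)+M_p(1)\big).$$

The linear part of $\psi_p$ is nonpositive at a minimizer on the unit disc and nonnegative at a maximizer, as one sees by comparing $\xi$ with $-\xi$. Multiplying these two points by $\Delta$ gives $m_p(\Delta)\ge\Delta^2m_p(1)$ and $M_p(\Delta)\ge\Delta^2M_p(1)$. The lemma follows. □

**Lemma 5.** *If $X\ge c$, then $-\frac12p-\frac12pc(X-c)\le V_p\big(\sqrt{X^2+p}\,\big)$.*

*Proof.* Let $E(X)$ be the left side minus the right side. By (15), $E(c)\le0$. We show that $E'(X)\le0$.

Put $\Delta^2=X^2+p$, and let $\lambda>0$ and $\sigma>1$ be the unique solutions of

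$$\frac{p^2c^2}{\lambda^2}+\frac{p^3}{(1+\lambda)^2}=\Delta^2=\frac{p^2c^2}{\sigma^2}+\frac{p^3}{(\sigma-1)^2}. \tag{18}$$

They are smooth functions of $X$. By Lemma 2, $m_p(\Delta)=-D(\lambda)$ and $M_p(\Delta)=U(\sigma)$. Equations (18) say that the expressions in (16) are stationary in $\lambda$ and $\sigma$. Hence $dm_p/dX=\lambda X$ and $dM_p/dX=\sigma X$. With $w=X/(pc)$, this gives

$$\frac{E'(X)}X=(1-\rho^*)\lambda-\rho^*\sigma-\frac1{2w}.$$

From (18),

$$\frac{p^2c^2}{\lambda^2}\ge X^2+p-p^3=X^2+pc^2(1+p)\ge X^2+2p^2c^2,$$

so $\lambda\le(w^2+2)^{-1/2}$. We also have $\sigma>1$, and $\rho^*>2/17$ by Lemma 3. Therefore

$$\frac{17E'(X)}X\le\frac{15}{\sqrt{w^2+2}}-\frac{4w+17}{2w}.$$

The right side is negative, because the Cauchy–Schwarz inequality and $4w^2+17\ge16w$ give

$$(4w+17)\sqrt{w^2+2}\ge\sqrt{2/3}\,(4w+17)(w+1)\ge37\sqrt{2/3}\ w>30w .\qquad\square$$

**Theorem 5.** *For every $\Delta>0$, every $g\ne0$ and every positive definite $B$, the truncated CG step satisfies*

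$$\frac{\bar q-\phi(x^*)}{\bar q-\phi(d^*)}\ge1-\rho^*\ge0.88 . \tag{19}$$

*In every dimension $n\ge2$, the constant $1-\rho^*$, which is less than $0.881$, is the best possible.*

*Proof.* If $x^*$ is the end of the CG path, or if $g$ is an eigenvector of $B$, then $x^*=d^*$. If $x^*$ lies beyond $x_3$, then (3) and Theorem 1 give $\ell(x^*)\le\sin^2(\pi/12)<0.07<\rho^*$. We may therefore assume that $g$ is not an eigenvector, that $\|x^*\|=\Delta$, and that $x^*$ lies on one of the first two segments.

Define

$$\hat B=\frac{Bgg^TB}{g^TBg},\qquad\hat\phi(d)=g^Td+\tfrac12d^T\hat Bd .$$

This is the matrix form of the two-point Gauss–Radau rule with a node at zero (see [3]). We have $\hat Bg=Bg$, and the Cauchy–Schwarz inequality gives $\hat\phi\le\phi$.

Scaling the variables and the objective does not change the loss, so we may assume $\|\hat B\|=\|x_2\|=1$. Choose orthonormal coordinates in which $\hat B=e_2e_2^T$ and $x_2=ce_1+se_2$ with $c,s>0$. This is possible because $g$ is neither parallel nor orthogonal to $Bg$.

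Put $p=s^2$. Then $g^TBg/\|g\|^2=p$ and $1=\|x_2\|=\|g\|/p$. Thus $g=-px_2$, and $\hat\phi$ is $\psi_p$ applied to the first two coordinates. Since $\hat\phi\le\phi$,

$$V_p(\Delta)\le(1-\rho^*)\phi(d^*)+\rho^*\bar q .$$

It remains to prove $\phi(x^*)\le V_p(\Delta)$.

If $x^*$ is on the first segment, then $\Delta\le1$ and $x^*=\Delta x_2$. Since $\hat Bg=Bg$, we have $\phi(x^*)=\psi_p(\Delta c,\Delta s)$, and Lemma 4 applies.

Suppose that $x^*$ is on the second segment. The step $x_3-x_2$ lies in $S_2=\mathrm{Span}\{e_1,e_2\}$ and is orthogonal to $Bg$, so it is parallel to $e_1$. The derivative of $\phi$ at $x_2$ along $e_1$ is $e_1^T(g+Bx_2)=-pc<0$. Hence $x^*=Xe_1+se_2$, with $X\ge c$ and $\Delta^2=X^2+p$.

The point $x^*$ does not lie beyond the minimizer $x_3$ of $\phi$ on this line. The decrease from $x_2$ to $x^*$ is therefore at least half of its linear estimate:

$$\phi(x^*)\le-\tfrac12p-\tfrac12pc(X-c).$$

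Lemma 5 now completes the proof of (19).

For sharpness, take $B=\mathrm{diag}(\delta,1,\dots,1)$, $g=-p(ce_1+se_2)$ and $\Delta=p/(p+\delta c^2)$. Then $x^*=x_2$. The minimum and maximum on the ball are attained in the plane of $e_1$ and $e_2$. Hence $\ell(x^*)\to r(p)$ as $\delta\downarrow0$, and we take the supremum over $p$. □

The same family shows why the ratio 3/4 could be improved although the reduction factor 1/2 cannot. Since $m_p(1)\ge pc$, the fraction of the optimal reduction obtained is at most $1/(2c)$, which tends to $\frac12$ as $p\to0$. But $M_p(1)\ge\frac12$ and $m_p(1)\le p$, so the loss tends to zero in that limit.

For $k\ge2$, Corollary 1 determines $\rho_k$ only within a factor of $5/3$, and its exact value remains open.

## References

1. Carmon, Y., Duchi, J.C. (2018): Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. Advances in Neural Information Processing Systems **31**; arXiv:1806.09222
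2. Gay, D.M. (1981): Computing optimal locally constrained steps. SIAM J. Sci. Stat. Comput. **2**, 186–197
3. Golub, G.H., Meurant, G. (2010): Matrices, Moments and Quadrature with Applications. Princeton University Press
4. Gould, N.I.M., Lucidi, S., Roma, M., Toint, Ph.L. (1999): Solving the trust-region subproblem using the Lanczos method. SIAM J. Optim. **9**, 504–525
5. Moré, J.J., Sorensen, D.C. (1983): Computing a trust region step. SIAM J. Sci. Stat. Comput. **4**, 553–572
6. Nemirovsky, A.S. (1992): Information-based complexity of linear operator equations. J. Complexity **8**, 153–175
7. Nemirovsky, A.S., Yudin, D.B. (1983): Problem Complexity and Method Efficiency in Optimization. Wiley
8. Paquette, C., Vavasis, S. (2019): Potential-based analyses of first-order methods for constrained and composite optimization. arXiv:1903.08497
9. Steihaug, T. (1983): The conjugate gradient method and trust regions in large scale optimization. SIAM J. Numer. Anal. **20**, 626–637
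10. Toint, Ph.L. (1981): Towards an efficient sparsity exploiting Newton method for minimization. In: Duff, I., ed., Sparse Matrices and Their Uses, pp. 57–88. Academic Press
11. Wei, Y., Zhu, Z., Xia, Y. (2026): A same-radius guarantee for projected gradient descent in convex optimization. arXiv:2612.29890
12. Ye, Y. (1999): Approximating quadratic programming with bound and quadratic constraints. Math. Program. **84**, 219–226
13. Yuan, Y. (2000): On the truncated conjugate gradient method. Math. Program. **87**, 561–573
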